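# Minimax Regret with Time-Varying Costs: The Horizon Costs an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The transition function is fixed and unknown. The costs are announced before each episode and may change at every step. We assume only that the optimal cost-to-go is at most $B_\star$. We show that for long horizons the minimax regret is

$$\widetilde\Theta\big(B_\star S^{3/2}A\sqrt K+B_\star S^3A^2\big)+\Theta\big(B_\star S^2A\log^*H\big),$$

where $\log^*$ is the iterated logarithm and $\widetilde\Theta$ hides only powers of $\log(SAK)$. The upper bound holds for every $H$. In particular, horizon-free regret is impossible, even for one episode in an MDP of constant size, but the usual logarithmic factors in $H$ can be replaced by one additive $\log^*H$ term. The main tool is a bound on the variation of a random process that takes few values at each time. This bound does not depend on the length of the process.

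## 1 Introduction

We ask how much a long horizon costs a learner who controls an unknown finite Markov decision process (MDP). The dynamics do not change over time. The costs are known but may vary from step to step, as they do with deadlines, time-of-day tolls or moving obstacles.

Cohen et al. (2021) obtained the minimax regret of stochastic shortest path (SSP) through a reduction to finite-horizon MDPs. Their finite-horizon algorithm needs only a bound $B_\star$ on the optimal cost-to-go, so bad policies may pay as much as $H$. Its leading regret term is logarithmic in $H$, and they argued that regret should be measured by $B_\star$ rather than by $H$. This raises the question of whether $H$ can be removed altogether under their assumption.

It can be removed under different assumptions. If rewards do not vary in time and *every* trajectory has total reward at most one, there are bounds with no dependence on $H$ (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Those proofs rely on stationary policies or on values that are monotone in the remaining time, and neither is available when costs vary. To our knowledge, every published regret bound that assumes only $B_\star$ grows at least logarithmically with the horizon.

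For time-varying costs we find the exact dependence. As $H\to\infty$, the minimax regret is $B_\star S^2A\log^*H$ up to a universal constant.

The iterated logarithm arises as follows. Costs can force the learner to bet on the next digit of a transition probability. An MDP has little memory, so checking a bet of precision $\eta$ takes exponentially many samples in a power of $1/\eta$. The learner sees these samples, and the next bet that she can lose must be exponentially more precise. Our upper bound shows that no cost schedule can do more damage than this.

We also determine the other two terms, up to logarithms. They come from transitions that have never been observed, whose probabilities could have any order of magnitude. Checking every order of magnitude costs $\log H$. A learner who avoids this must instead search $SA$ state-action pairs for each of $S^2A$ transitions.

### 1.1 Additional related work

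**Dependence on the horizon.** Jiang and Agarwal (2018) asked for a lower bound that grows with $H$ when total reward is normalized. Wang et al. (2020) and Zhang et al. (2021) showed that the growth is at most polylogarithmic. For stationary rewards, Zhou et al. (2026) obtain $\widetilde O(\sqrt{SAK}+S^8A^3)$. Chen (2026) shows that a factor $\sqrt{\log\log\log S}$ is necessary there, by encoding information in the remaining time, as we also do. Known step-dependent rewards with stationary dynamics appear in Dann and Brunskill (2015).

**Stochastic shortest path.** Tarbouriech et al. (2021) obtain regret logarithmic in a given bound $T_\star$ on the optimal hitting time. Chen et al. (2023) rule out horizon-free regret when no such bound is given. In our lower bounds the learner knows everything except the transition probabilities.

**Branching programs.** A read-once branching program of width $w$ and length $n$ cannot detect a coin bias much below $(\log n)^{-w}$ (Brody and Verbin, 2010; Steinberger, 2013). Theorem 5.1 is an analogue in which the expected number of relevant steps replaces the length. Zhou et al. (2026) bound a related total deviation for monotone values. The tests in our lower bound are variants of the tribes function.

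**Exploration.** We separate rare transitions from multiplicatively estimated ones, following Zhang et al. (2022). Policies are chosen by solving a game, as in Foster et al. (2021), and its value is bounded by posterior sampling (Osband et al., 2013). The trade-off behind the $\sqrt K$ term is that of apple tasting (Helmbold et al., 2000).

## 2 Preliminaries and main results

The MDP has $S$ states, $A$ actions and an unknown transition function $P(s'\mid s,a)$. A *schedule* consists of nonnegative costs $c_1(s,a),\dots,c_H(s,a)$ and a nonnegative terminal cost $c_f(s)$. Its optimal cost-to-go is given by $J^P_{H+1}=c_f$ and

$$J^P_h(s)=\min_a\Big\{c_h(s,a)+\sum_{s'}P(s'\mid s,a)J^P_{h+1}(s')\Big\}.$$

The *gap* of an action is the amount by which the expression in braces exceeds $J_h^P(s)$.

**Learning formulation.** Before each of $K$ episodes, an adversary announces an initial state and a schedule. They may depend on $P$ and on the past, but must satisfy $J^P_h(s)\le B_\star$ for all $s$ and $h\le H+1$. The learner knows $S,A,H,K,B_\star$ and may adapt within an episode.

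The regret $R_K$ is her total cost minus the sum of the optimal values of the initial states. By telescoping, $\mathbb E R_K$ is the expected sum of the gaps of her actions.

We write $\iota=\log(2^7SAK)$. The number $\log^*H$ counts the applications of $\log_2$ needed to bring $H$ to at most one. The letters $c,C$ denote positive universal constants.

### 2.1 Summary of results

**Theorem 2.1.** *For all $S,A,H,K$ and $B_\star$, Algorithm 1 satisfies*

$$\mathbb E R_K\le CB_\star\big(S^{3/2}A\sqrt K\,\iota^2+S^3A^2\iota^4+S^2A\log^*H\big).$$

**Theorem 2.2.** *Let $S\ge21$ and $A\ge7$. For every learner, each of the following holds on some instance.*

1. *If $H\ge(SAK)^C$, then*
$$\mathbb E R_K\ge cB_\star SA\min\Big\{\frac{\log H}{\iota},\ S^2A+\sqrt{SK}\Big\}.$$
2. *If $\log^*H\ge C\log^*(SA)$, then $\mathbb E R_K\ge cB_\star S^2A\log^*H$, already for $K=1$.*

*The schedules do not depend on $P$, and their costs lie in $\{0,B_\star/4,B_\star/2\}$.*

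Suppose $\log H\ge C\iota(S^2A+\sqrt{SK})$. Then part 1 matches the first two terms of Theorem 2.1 up to powers of $\iota$. Part 2 matches the third up to a constant. If its hypothesis fails, the third term is dominated by the second. This gives the rate in the abstract.

**Remark 1.** Theorem 2.1 covers the unknown i.i.d. costs in $[0,1]$ of Cohen et al. (2021). Round each observed cost to a random bit with the same mean, store the bit in the state, and charge it at the next step. This doubles $S$ and replaces $B_\star$ by $B_\star+1$.

**Remark 2.** The lower bounds on the last two terms use one schedule, which can be repeated in every episode. They separate the assumption of Cohen et al. from a bound $B_\star$ on every trajectory, under which the regret never exceeds $B_\star K$. The lower bound on the $\sqrt K$ term uses schedules that change between episodes.

**Remark 3.** We do not claim that Theorem 2.1 is tight for short horizons or for stationary costs. Algorithm 1 is not computationally efficient.

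The result extends to SSP with time-dependent costs. There the announced schedule is infinite, and an episode lasts until a goal state is reached. Regret is measured against any sequence of Markov policies whose expected remaining cost is at most $B_\star$, and whose expected remaining time is at most $T_\star$, from every state and step.

**Corollary 2.3.** *Given $B_\star$ and $T_\star$, the bound of Theorem 2.1 is achievable in time-dependent SSP with $T_\star$ in place of $H$. Its last term is optimal when $S\ge21$, $A\ge8$ and $\log^*T_\star\ge C\log^*(SA)$.*

## 3 An algorithm with rare replanning

Rescale so that $B_\star=1$. The algorithm plays only actions of cost at most one. Such actions always exist, and their gaps are at most two. We write $x=(s,a)$ for a pair, $e=(x,s')$ for an *edge*, and $P(e)=P(s'\mid x)$. Set

$$\epsilon=\min\Big\{\frac1{500},\sqrt{\frac{S^3A^2\iota^4}{K}}\Big\},\qquad \zeta=\frac{\epsilon^2}{SA},\qquad \theta=\frac1{3\iota},\qquad \operatorname{cap}(m)=2^{\lceil m^{1/(8S)}\rceil}.$$

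Then $1/\zeta\le2^{18}SAK\le e^{1/\theta}$. Let $m_0$ and $m_1$ be the smallest powers of two that are at least $2^{18}\iota^3$ and $e^{40S\iota}$, respectively.

**Estimates.** Time is divided into *rounds*, and the quantities below are frozen at the start of each round. An edge is *new* if it has fewer than $m_0$ recorded crossings. For a new edge set $\eta_e=0$.

For any other edge $e=(x,s')$, let $m_e$ be its count rounded down to a power of two. Let $\hat p_e=m_e/T_e$, where $T_e$ is the number of recorded plays of $x$ up to the $m_e$-th crossing. The edge has an accuracy $\eta_e$ and a refresh rate $\rho_e$:

| Edge | Condition | $\eta_e$ | $\rho_e$ |
|---|---|---|---|
| young | $m_0\le m_e<m_1$ | $\frac\theta8\sqrt{m_0/m_e}$ | $m_0/m_e$ |
| old | $m_e\ge m_1$ | $m_e^{-1/4}$ | $1/\operatorname{cap}(m_e)$ |

The confidence set $\mathcal P$ consists of the transition functions $Q$ for which $J^Q\le1$ under the current schedule and $|Q(e)/\hat p_e-1|\le\eta_e/4$ on all young and old edges. It is compact, and

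$$|P(e)-Q(e)|\le\eta_eP(e)\qquad\text{for all }P,Q\in\mathcal P\text{ and all young or old }e.\tag{1}$$

Let $u_Q(x)$ be the total probability under $Q$ of the new edges out of $x$.

**Plans.** A *plan* consists of a deterministic Markov policy $\pi$, using actions of cost at most one, and a rate $\lambda_x\in[0,1]$ for each pair. At step $h$ in state $s$, with $x=(s,\pi_h(s))$, the plan acts as follows.

- With probability $\lambda_x$ there is a *timeout*. The learner plays $x$ without recording it, and the round ends.
- Otherwise she takes a *regular step*: she plays $x$ and records the edge $e$ that is crossed. If $e$ is new, the round ends with a *discovery*. If not, it ends with a *refresh* with probability $\rho_e$.

A round also ends when the episode does. For a given plan and transition function, let $\mathsf t,\mathsf d,\mathsf y,\mathsf o$ be the probabilities of a timeout, a discovery, a refresh on a young edge and a refresh on an old edge. Let $\mathsf r$ be the expected sum of gaps in the round. Define

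$$\operatorname{score}=\mathsf r+\mathsf t-\frac{51SA}{\epsilon}\,\mathsf d-\frac1\epsilon\,\mathsf y-\mathsf o,$$

$$\bar R=250\epsilon K+\frac{52S^3A^2m_0+6S^2Am_0\log_2m_1}{\epsilon}+4S^2A\log^*(KH).$$

> **Algorithm 1.** Start an *epoch* with no recorded data, and repeat:
>
> 1. Compute $\mathcal P$. If it is empty, start a new epoch.
> 2. Find a finitely supported distribution over plans whose expected score is at most $250\epsilon$ under every member of $\mathcal P$.
> 3. Draw a plan from it and play one round.
>
> As soon as the cost paid in an epoch exceeds $4(K+\bar R)$, interrupt the round and start a new epoch from the current state and step.

## 4 Regret analysis

This section proves Theorem 2.1 from five lemmas, whose proofs are in Appendix A. The first two concern a single epoch.

**Lemma 4.1.** *With probability at least $1-1/(4K)$, the true transition function belongs to $\mathcal P$ in every round of the epoch.*

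**Lemma 4.2.** *An epoch has at most $S^2Am_0$ discoveries. In expectation it has at most $3S^2Am_0\log_2m_1$ refreshes on young edges and at most $2S^2A\log^*(KH)$ on old edges.*

The next two lemmas concern a fixed round, which starts in state $s$ at step $h$. They show that the frozen estimates remain useful even while the count of an old edge grows exponentially.

**Lemma 4.3.** *Let $P,Q\in\mathcal P$. Consider the plan that follows an optimal policy for $Q$ with rates $\lambda=u_Q/2$. Under $P$,*

$$\mathsf r\le J_h^Q(s)-J_h^P(s)+7\mathsf t+3\mathsf d+\tfrac32\sqrt{\mathsf y}+\mathsf o+4\zeta.$$

For a set $U$ of pairs, let $\mathsf t_U$ be the probability of a timeout at a pair in $U$.

**Lemma 4.4.** *For every plan, every $U$ and all $P,Q\in\mathcal P$,*

$$\mathsf t_U(Q)\le3\,\mathsf t_U(P)+3\,\mathsf d(P)+27\zeta.$$

Timeouts are the only endings not counted by Lemma 4.2. Lemma 4.4 lets us charge them to discoveries, which gives the following.

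**Lemma 4.5.** *If $\mathcal P$ is nonempty, the distribution in step 2 of Algorithm 1 exists.*

**Proof of Theorem 2.1.** Condition on the start of an epoch. Say that it *fails* at the first round that begins with $P\notin\mathcal P$. Consider the epoch run without the cost limit and stopped at failure.

Let $N_t,N_d,N_y,N_o$ count its four kinds of endings. It has at most $K+N_t+N_d+N_y+N_o$ rounds, and each has conditional expected score at most $250\epsilon\le1/2$. Summing over the rounds, its expected total gap is at most

$$250\epsilon K+\frac{52SA}\epsilon\,\mathbb EN_d+\frac2\epsilon\,\mathbb EN_y+2\,\mathbb EN_o\le\bar R,$$

by Lemma 4.2. Its expected cost is therefore at most $K+\bar R$.

By Markov's inequality, the cost limit is exceeded before failure with probability at most $1/4$. With Lemma 4.1, this shows that the epoch is followed by another with probability at most $1/2$.

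After a failure, the rest of the actual epoch costs at most $4(K+\bar R)+2$. Its expected total gap is then at most $4(K+\bar R)+3$. Hence each epoch contributes at most

$$\bar R+\frac{4(K+\bar R)+3}{4K}\le2\bar R+2,$$

and $\mathbb ER_K\le4\bar R+4$. The theorem follows from $m_0=O(\iota^3)$, $\log m_1=O(S\iota)$ and $\log^*(KH)\le\log^*H+O(\iota)$. ∎

## 5 Processes that take few values

Let $(X_t)$ be an adapted process with values in $[0,1]$ on a finite probability space, and let $\tau$ be a finite stopping time. Write $\Delta_t=X_{t+1}-X_t$. The process has *width* $w$ if there are deterministic sets $Z_t$ of size at most $w$ such that $X_t\in Z_t$ whenever $t<\tau$. Its *total drift* is

$$M=\mathbb E\sum_{t<\tau}\big|\mathbb E[\Delta_t\mid\mathcal F_t]\big|.$$

A value function evaluated along a trajectory has width $S$.

**Theorem 5.1.** *Let $X$ have width $w\ge1$, and let $N\ge1$. Every random set $I\subseteq\{0,\dots,\tau-1\}$ with $\mathbb E|I|\le N$ satisfies*

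$$\mathbb E\sum_{t\in I}|\Delta_t|\le\big(2^{14}w^2\log 3N\big)^w(1+M).$$

Without a width restriction, the left side can be of order $\sqrt N$ for a martingale. The proof, in Appendix B, constructs $4w$ deterministic paths of bounded variation such that at every time one of them passes through a point of $Z_t$. Away from these paths the process has width $w-1$, which allows an induction.

The regret analysis uses the theorem in the following form.

**Lemma 5.2.** *Fix a round and a plan. Let $X$ be a process along the round, of width $S$ and total drift $M$, in which each regular step corresponds to one increment $\Delta$. Summing over regular steps, with $e$ the edge crossed,*

$$\mathbb E\sum_{e\text{ young}}\eta_e|\Delta|\le\tfrac18\sqrt{\mathsf y(1+2M)},\qquad \mathbb E\sum_{e\text{ old}}\eta_e|\Delta|\le\zeta(1+M).$$

*In particular, if $M\le1+2\mathcal E$ for some $\mathcal E\ge0$, then*

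$$\mathbb E\sum\eta_e|\Delta|\le\big(\tfrac14\sqrt{\mathsf y}+2\zeta\big)(1+\mathcal E)\le\tfrac12(1+\mathcal E).\tag{2}$$

## A Proofs for Section 4

### A.1 Proof of Lemma 4.1

The recorded outcomes of each pair can be drawn in advance as an i.i.d. sequence. Take an edge of probability $p>0$, and let $T$ be the position of its $m$-th occurrence. For $\kappa\le1$, apply Chernoff bounds to the first $\lfloor(1\pm\kappa)m/p\rfloor$ outcomes. They give

$$\mathbb P\big(|pT/m-1|>\kappa\big)\le2e^{-m\kappa^2/4}.$$

Take $\kappa=\eta_e/4$. For a young value of $m$ the bound is at most $2e^{-7\iota}$, and there are at most $S^2A\log_2m_1\le e^{4\iota}$ such pairs $(e,m)$. For an old value it is $2e^{-\sqrt m/64}\le2/m$. These terms sum to at most $4S^2A/m_1$ over all edges and powers of two. Each of the two totals is at most $1/(8K)$. ∎

### A.2 Proof of Lemma 4.2

Each discovery increases a count that is below $m_0$, which gives the first claim.

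Fix an edge. Consider the rounds that start with its count in $[a,b)$, and suppose its refresh rate in them is at most $\rho$. Crossings numbered below $b$ cause at most $\rho b$ refreshes in these rounds, in expectation. Later crossings cause at most one, since the next round then starts with count at least $b$.

For a young edge use the ranges $[m,2m)$. There are at most $\log_2m_1$ of them, and each contributes at most $2m_0+1$.

For an old edge use $[a_j,a_{j+1})$, where $a_0=m_1$ and $a_{j+1}=\operatorname{cap}(a_j)$. Each range contributes at most two. Put $z_j=a_j^{1/(8S)}/(16S)$. Then $z_0\ge4S$, and by induction

$$z_{j+1}\ge\frac{2^{2z_j}}{16S}\ge2^{z_j}.$$

Hence $a_j>KH$ for $j=\log^*(KH)$, so at most $\log^*(KH)$ ranges occur. ∎

### A.3 Proof of Lemma 4.3

Let $X$ be the value of $J^Q$ at the current state and step, stopped after the last regular step. It has width $S$. At a regular step $i$ with pair $x$, the Bellman equation for $Q$ gives

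$$c_i(x)+\mathbb E[\Delta\mid\text{past}]=\operatorname{err}_i:=\sum_{s'}(P-Q)(s'\mid x)\big(J^Q_{i+1}(s')-X_i\big).$$

Put $\mathcal E=\mathbb E\sum|\operatorname{err}_i|$. Summing the identity shows that the regular steps have expected cost at most $1+\mathcal E$. Hence $M\le1+2\mathcal E$.

By (1),

$$|\operatorname{err}_i|\le u_P(x)+u_Q(x)+\mathbb E\big[\eta_e|\Delta|\,\big|\,\text{past}\big].$$

The first two terms have expected sums $\mathsf d$ and at most $2\mathsf t$. Applying (2) and rearranging,

$$\mathcal E\le2\mathsf d+4\mathsf t+\tfrac12\sqrt{\mathsf y}+4\zeta.$$

The expected total gap of the regular steps equals their expected cost, plus the expected final value of $J^P$, minus $J^P_h(s)$. The functions $J^P$ and $J^Q$ agree at the end of the episode and differ by at most one elsewhere. The step played at a timeout has gap at most two. Therefore

$$\mathsf r\le J^Q_h(s)-J_h^P(s)+\mathcal E+(\mathsf t+\mathsf d+\mathsf y+\mathsf o)+2\mathsf t.$$

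Finally use $\mathsf y\le\sqrt{\mathsf y}$. ∎

### A.4 Proof of Lemma 4.4

Let $V_i(s)$ be the probability under $Q$ that the plan, continued from $(s,i)$, ends with a timeout in $U$. Set $V_{H+1}=0$. The same probability given no timeout at step $i$ is

$$W_i(s)=\sum_{e=(x,s')\text{ not new}}Q(e)(1-\rho_e)V_{i+1}(s'),\qquad x=(s,\pi_i(s)).$$

Run the plan under $P$, and define a process $X$ with two increments per step.

- The timeout coin moves $X$ from $V_i(s)$ to $\mathbb I\{x\in U\}$ if there is a timeout, and to $W_i(s)$ otherwise. This increment has mean zero.
- A regular step moves $X$ from $W_i(s)$ to $1$ at a discovery, to $0$ at a refresh, and to $V_{i+1}(s')$ otherwise.

The process has width $S$ and starts at $\mathsf t_U(Q)$. It ends in $\{0,1\}$, and it ends at $1$ with probability $\mathsf t_U(P)+\mathsf d(P)$.

**Drift.** Consider a regular step from the value $w=W_i(s)$. For an edge that is not new, put $\bar\Delta_e=(1-\rho_e)V_{i+1}(s')-w$. Over these edges, $\sum Q(e)\bar\Delta_e=u_Q(x)w\ge0$. Discoveries give nonnegative increments, so (1) yields

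$$\mathbb E[\Delta\mid\text{past}]\ge-\mathbb E\big[\eta_e|\Delta|\,\big|\,\text{past}\big].\tag{3}$$

With $\mathcal E=\mathbb E\sum\eta_e|\Delta|$, it follows that $M\le1+2\mathcal E$. By (2), $\mathcal E\le1$, and so $M\le3$.

**A convex potential.** Let $\phi(v)=v^{1+\theta}$ and $D=\phi(w+\Delta)-\phi(w)-\phi'(w)\Delta\ge0$. By (3), the expected change of $\phi(X)$ in a regular step is at least the expectation of

$$D-\phi'(w)\eta_e|\Delta|.\tag{4}$$

On a new edge, (4) is nonnegative. On an old edge it is at least $-2\eta_e|\Delta|$.

We claim that on a young edge, (4) has nonnegative mean over the refresh coin. This is clear if $w=0$. Otherwise put $z=\Delta/w$ and $g(z)=(1+z)\log(1+z)-z$. Then $g(z)\ge\frac14\min\{z^2,|z|\}$ and $g(-1)=1$. Since $(1+z)^\theta\ge1+\theta\log(1+z)$, the quantity (4) is at least

$$\phi(w)\big(\theta g(z)-2\eta_e|z|\big).$$

As $\eta_e\le\theta/8$, the bracket is always at least $-4\eta_e^2/\theta=-\theta\rho_e/16$. With probability $\rho_e$ there is a refresh. Then $z=-1$ and the bracket is at least $3\theta/4$. This proves the claim.

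By convexity, timeout coins do not decrease $\mathbb E\phi(X)$. Lemma 5.2 with $M\le3$ now gives

$$\mathsf t_U(P)+\mathsf d(P)\ge\phi\big(\mathsf t_U(Q)\big)-8\zeta.$$

Finally, $\phi(v)\ge v/3-\zeta$ on $[0,1]$, because $v^\theta\ge1/e$ for $v\ge\zeta$. ∎

### A.5 Proof of Lemma 4.5

Let $\nu$ be a distribution on a finite subset of $\mathcal P$. Draw $P,P',Q$ independently from $\nu$, and use the plan that Lemma 4.3 associates with $Q$.

Put $\alpha=\epsilon/(SA)$. Call $Q$ *typical* if $\mathbb P_{P'}\big(u_{P'}(x)\ge u_Q(x)\big)\ge\alpha$ for every $x$. For each $x$ this fails with probability at most $\alpha$. So $Q$ is typical with probability at least $1-\epsilon$.

Let $U=\{x:u_{P'}(x)\ge u_Q(x)\}$. Under $P'$, an arrival at $x\in U$ causes a discovery with probability $(1-\lambda_x)u_{P'}(x)\ge\lambda_x$. Hence $\mathsf t_U(P')\le\mathsf d(P')$, and Lemma 4.4 gives

$$\mathsf t_U(P)\le6\,\mathsf d(P')+27\zeta.$$

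For typical $Q$, the average of the left side over $P'$ is at least $\alpha\,\mathsf t(P)$. Consequently,

$$\mathbb E\mathsf t\le\epsilon+\frac{6\,\mathbb E\mathsf d+27\zeta}{\alpha}=28\epsilon+\frac{6SA}\epsilon\,\mathbb E\mathsf d.$$

Now average Lemma 4.3. The term $J^Q_h(s)-J^P_h(s)$ has mean zero, and $\frac32\sqrt{\mathsf y}\le\epsilon+\mathsf y/\epsilon$. The expected score is thus at most $229\epsilon$.

This holds for every $\nu$ on the finite subset. By von Neumann's minimax theorem, one distribution over the associated plans has expected score at most $229\epsilon$ at every point of that subset. The score is continuous in the transition function, uniformly over plans. Taking the subset to be a sufficiently fine net of $\mathcal P$ completes the proof. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Put $\alpha=1/N$ and $L=\log3N$. Define $F_0=0$ and $F_w+1=2^{14}w^2L(F_{w-1}+1)$. We prove by induction on $w$ that

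$$\mathbb E\sum_{t<\tau}(|\Delta_t|-\alpha)_+\le F_w(1+M).\tag{5}$$

This implies the theorem, since $\alpha\,\mathbb E|I|\le1$. If $w=0$, then $\tau=0$ and (5) holds. Let $w\ge1$, and freeze $X$ after time $\tau$.

**Step 1: reduction.** It suffices to prove (5), with $F_w/2$ in place of $F_w$, when there is a deterministic $T\ge\tau$ such that $\mathbb P(\tau>t)\ge1/2$ for all $t<T$.

To see this, let $t_0=0$, and let $t_{j+1}$ be the first $t$ with $\mathbb P(\tau>t)\le\frac12\mathbb P(\tau>t_j)$. Conditioned on $\tau>t_j$, the process between $t_j$ and $\min\{\tau,t_{j+1}\}$ has the special form. Sum the resulting bounds, using $\sum_j\mathbb P(\tau>t_j)\le2$.

**Step 2: markers.** Let $q_t$ be the quantile function of $X_t$, and put

$$\Lambda_t(u)=\int_0^uq_t=\min\big\{\mathbb E[WX_t]:0\le W\le1,\ \mathbb EW=u\big\}.$$

The minimizer can be taken to be a function of $X_t$. Using it at time $t+1$ gives

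$$\Lambda_{t+1}(u)\le\Lambda_t(u)+\mathbb E\big|\mathbb E[\Delta_t\mid\mathcal F_t]\big|.$$

So $t\mapsto\Lambda_t(u)$ has total variation at most $1+2M$.

For $i=1,\dots,4w$, let the *marker* $b_t^i$ be the average of $q_t$ over $[\frac{i-1}{4w},\frac i{4w}]$. The total motion of the markers is

$$\beta:=\sum_{t,i}|b^i_{t+1}-b^i_t|\le64w^2(1+M).$$

For $t<T$, some point of $Z_t$ has probability at least $1/(2w)$. The function $q_t$ equals that point on one of the $4w$ intervals, so the point is a marker. Hence at most $w-1$ points of $Z_t$ are not markers.

**Step 3: segments.** Let $\sigma_0=0$. Given $\sigma_j<\tau$, let $y_j$ be the distance from $X_{\sigma_j}$ to the nearest marker, and put $r_j=\max\{y_j,\alpha\}/4$. Let $\sigma_{j+1}$ be the first $t>\sigma_j$ at which one of the following holds:

- $t=\tau$;
- $|X_t-X_{\sigma_j}|\ge2r_j$;
- the total motion of the markers since $\sigma_j$ is at least $r_j$.

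Write $\xi_j=|X_{\sigma_{j+1}}-X_{\sigma_j}|$, and let $\beta_j$ be the motion of the markers during this segment.

If $y_j<\alpha$, every increment of the segment except the last is smaller than $\alpha$. The segment then contributes at most $\xi_j$ to (5).

If $y_j\ge\alpha$, the process avoids all markers before $\sigma_{j+1}$. Conditioned on $\mathcal F_{\sigma_j}$, the segment therefore has width $w-1$. Clip it to the interval of length $4r_j\le1$ centered at $X_{\sigma_j}$. Only its last value changes, by at most $\xi_j$, so its total drift grows by at most the conditional mean of $\xi_j$. Rescale the interval to $[0,1]$ and apply the induction hypothesis. Summing over both kinds of segments,

$$\mathbb E\sum_{t<\tau}(|\Delta_t|-\alpha)_+\le(F_{w-1}+1)\Big(M+\mathbb E\sum_j(4r_j+\xi_j)\Big).\tag{6}$$

**Step 4: total size of the segments.** Define $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''(y)=1/(|y|+\alpha)$. On $[-1,1]$ we have $0\le\Gamma\le L$ and $|\Gamma'|\le L$. Also,

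$$\Gamma(y+\delta)-\Gamma(y)-\Gamma'(y)\delta\ge\frac{\delta^2}{2(|y|+|\delta|+\alpha)}.$$

Let $D_j^i$ be the left side when $y$ and $y+\delta$ are the values of $X-b^i$ at $\sigma_j$ and $\sigma_{j+1}$. The terms in $\Gamma$ telescope, and the linear terms are controlled by the drift and the marker motion. Thus

$$\mathbb E\sum_{i,j}D_j^i\le L\big(4w(1+M)+\beta\big)\le68w^2L(1+M).$$

Consider a segment that ends before $\tau$. Suppose first that $\xi_j\ge2\max\{r_j,\beta_j\}$, and let $i$ be the nearest marker at its start. Then $|\delta|\ge\xi_j/2\ge r_j$ and $|y|+\alpha\le8r_j$. So $D_j^i\ge\xi_j/36$, and $4r_j+\xi_j\le108D_j^i$.

In the remaining case the stopping rule forces $\beta_j\ge r_j$, so $4r_j+\xi_j\le6\beta_j$. The final segment has $4r_j+\xi_j\le2$. Altogether,

$$M+\mathbb E\sum_j(4r_j+\xi_j)\le8000\,w^2L(1+M).$$

Substituting in (6) and applying Step 1 proves (5). ∎

### B.2 Proof of Lemma 5.2

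The identity $\Delta_t^2=X_{t+1}^2-X_t^2-2X_t\Delta_t$ gives $\mathbb E\sum\Delta_t^2\le1+2M$. On young edges $\eta_e^2\le\rho_e/64$, and the expected sum of $\rho_e$ over young crossings is $\mathsf y$. Cauchy–Schwarz gives the first bound.

An old edge is crossed in at most $\operatorname{cap}(m_e)$ regular steps in expectation, because each such crossing ends the round with probability $1/\operatorname{cap}(m_e)$. Moreover, $\log(3\operatorname{cap}(m_e))\le m_e^{1/(8S)}$. By Theorem 5.1, the edge contributes at most $1+M$ times

$$(2^{14}S^2)^Sm_e^{-1/8}\le\big(2^{14}S^2e^{-5\iota}\big)^S\le\frac{\zeta}{S^2A}.$$

Summing over edges gives the second bound. For (2), use $\sqrt{3+4\mathcal E}\le2(1+\mathcal E)$ and $\zeta\le1/8$. ∎

## C Extension to stochastic shortest path

We prove Corollary 2.3 with the reduction of Cohen et al. (2021). As in Chen et al. (2022), the number of intervals is controlled by the regret itself.

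Cut each episode into intervals of length $H=\lceil2T_\star\rceil\lceil\log_2 8K\rceil$, with terminal cost $8B_\star$ outside the goal. By repeated use of Markov's inequality, the comparator misses the goal in an interval with probability at most $1/(8K)$. All finite-horizon optimal values are at most $9B_\star$. At the start of an interval, the optimal value exceeds the comparator's cost-to-go by at most $B_\star/K$, so it is at most $2B_\star$.

Every interval after the first in an episode follows a terminal charge of $8B_\star$ that is not actually paid. This charge exceeds the interval's initial value. Hence the SSP regret is at most the total finite-horizon regret plus $B_\star$.

Put $\Xi=S^3A^2\iota^4+S^2A\log^*T_\star$ and $K'=\lceil\gamma(K+\Xi)\rceil$, for a constant $\gamma\ge2$. Run a fresh copy of Algorithm 1 on each batch of $K'$ intervals, padding the last batch with zero-cost intervals. Let $\mathcal R$ be the bound of Theorem 2.1 for one batch. Since $SA\log^4x=O(SA\iota^4+x)$ for $x\ge1$,

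$$\mathcal R=O\big(B_\star(\sqrt{\Xi K'}+\Xi)\log^4\gamma\big).$$

For a large enough universal $\gamma$, this gives $\mathcal R\le B_\star K'$.

A batch then has expected cost at most $3B_\star K'$, so at most $3K'/8$ of its intervals miss the goal in expectation. With probability at least $1/4$, at most half of them miss, and the batch completes all remaining episodes. The expected regret is thus at most $4\mathcal R+B_\star$. If $K\ge\Xi$, then $K'=O(K)$ and this is the claimed bound. Otherwise it is $O(B_\star\Xi)$.

For the lower bound, take the instance of Appendix D.3 with $H=\lfloor\sqrt{T_\star}/2\rfloor$. Add an action that reaches the goal with probability $H^{-2}$ and otherwise moves to the state *fail*. It costs one during the first $H$ steps. All later costs, including those of later episodes, are zero.

The comparator uses this action after step $H$, so its expected time is at most $H+H^2\le T_\star$. Replacing the action by the existing move to *fail* turns an SSP learner into a finite-horizon learner. This raises her expected cost by at most one, so the bound of Appendix D.3 carries over. ∎

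## D Lower bound

By scaling, take $B_\star=2$. We draw $P$ at random and bound the average regret. Terminal costs are zero, as are the costs of all unused steps and episodes.

### D.1 A programmable MDP

Let $d=\lfloor(S-5)/2\rfloor\ge8$. The states are *idle*, *wait*, *pass*, *fail*, the states $v_1,\dots,v_d$, the *outcomes* $o_0,\dots,o_d$, and possibly one spare state.

Every state has five deterministic actions, leading to idle, wait, pass, fail and $v_1$. At $v_i$, a sixth action leads to $v_{i+1}$ (cyclically), and the remaining actions are *arms*. All other actions lead to fail. There are $n=d(A-6)=\Theta(SA)$ arms. Pulling arm $x$ leads to $o_y$ with probability $p_{x,y}$ for $y\ge1$, and to $o_0$ otherwise.

The schedule declares some moves *allowed* at each step. Allowed moves are free unless stated otherwise. All other moves are *forbidden* and cost one.

**Tests.** Fix $\delta\in(0,1)$. A test is specified by an arm $x$ at some $v_i$, a set $Y$ of outcomes, an integer $R$ and a target $q_0\in(0,1]$. An *attempt* pulls $x$ up to $R$ times, and succeeds if all $R$ outcomes lie in $Y$. The test makes at most $1/(\delta q_0)$ attempts and stops at the first success. It passes if that success occurs and has index greater than $\delta/q_0$.

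Let $q$ be the success probability of an attempt. The index $G$ of the first success satisfies $\mathbb P(G\le w)\le qw$ and $\mathbb P(G>w)\le1/(qw)$. Hence

$$\mathbb P(\text{pass})\ge1-6\delta\ \text{ if }\ \frac q{q_0}\in[\tfrac13,3],\qquad \mathbb P(\text{pass})\le\delta\ \text{ if }\ \frac q{q_0}\notin(\delta^2,\delta^{-2}).\tag{7}$$

A test occupies a *slot* of at most $SR/(\delta q_0)$ steps. The slot has one entry step, followed by $R$ cycles of $i+1$ steps for each attempt. The allowed moves are these.

- At the entry step, idle may move to $v_1$. Throughout the slot, idle, pass and fail may stay put.
- In a cycle, the path goes from $v_1$ to $v_i$, pulls $x$, and leaves the outcome.
- Before the last cycle of an attempt, outcomes in $Y$ lead to $v_1$, and other outcomes lead to wait. The state wait stays put until the last step of the attempt.
- At that last step, outcomes in $Y$ lead to pass or fail according to the index of the attempt. Other outcomes and wait lead to $v_1$, or to fail after the final attempt.

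These rules depend only on the step and the state.

**Trials.** A *trial* starts with a step at which only moves to idle are allowed. A sequence of slots follows. At its last step, idle, pass and fail may stay put, at costs $1/2$, $0$ and $1$. Three facts follow from the construction.

- **(a)** In a trial without forbidden moves, the learner either pays $1/2$ and pulls no arm, or runs one test and pays one exactly when it does not pass.
- **(b)** A trial with $f\ge1$ forbidden moves costs at least $f$ and involves at most $2f+1$ distinct arms. Indeed, a path of allowed moves pulls arms in at most one slot.
- **(c)** From any state and step, a trial can be finished at cost at most one, by moving to pass.

### D.2 Proof of Theorem 2.2, part 1

**Construction.** Let $G_0=d\lfloor n/2\rfloor$. We use $G\le G_0$ *blocks*. Each block has $L$ *levels*, and each level has $T=\lfloor Ln/8\rfloor$ trials. Put $N=GLT$ and $\delta=1/(8N^2nS)$.

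Assign to each block an index $y\ge1$, using each index for at most $n/2$ blocks. Number all levels consecutively by $j=1,\dots,GL$. A trial of level $j$ has one slot per arm, with $Y=\{o_y\}$, $R=1$ and $q_0=\delta^{2j}$.

Each block has a *hidden pair* $(j,x)$. The level $j$ is uniform in the block. The arm $x$ is uniform among those not chosen by earlier blocks with the same $y$. Set $p_{x,y}=\delta^{2j}$, and call this edge the block's *needle*. All other $p_{x,y}$ are zero.

**Needles are hard to find.** The levels up to $j$ take at most $2NnS\delta^{-2j-1}$ steps. In the arrangement below with one trial per episode, we fill the rest of each such episode with steps that allow only moves to idle, and we count forbidden moves there as part of the trial. Facts (a)–(c) are unaffected.

We may assume that the learner makes no further forbidden moves once she has made $N$, apart from one to finish the current trial. From then on she can stay idle. Her cost at that point is already at least $N$, and the optimal total is at most $N/2$. So this change increases her expected regret by at most a constant factor.

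Including these extra moves, there are at most $2NnS\delta^{-2j-1}$ pulls in the levels up to $j$. The probability that any needle is crossed before its own level is therefore at most $2N^2nS\delta=1/4$.

Say that $(j,x)$ is *tried* if arm $x$ is pulled during level $j$. Fix a block and condition on the hidden pairs of earlier blocks. Delete the needles of this block and all later ones, moving their probability to $o_0$. The run in the resulting MDP is independent of the hidden pair, which is uniform on at least $Ln/2$ candidates. The two runs can be coupled until a deleted needle is crossed. So the hidden pair is among the first $T$ distinct pairs tried in the block with probability at most

$$\frac T{Ln/2}+\frac14\le\frac12.$$

**Regret.** A *false pass* is a trial without forbidden moves that passes on a pair other than the hidden one. By (7), each trial is a false pass with probability at most $\delta$. Define the *excess* of a trial as its cost, plus one for a false pass, minus $1/2$ if its level is not hidden.

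By (a) and (b), the excess is at least one sixth of the number of non-hidden pairs tried in the trial. On a hidden level it is also at least $1/2$, unless the hidden pair is tried. So a block has excess at least $T/6$ whenever its hidden pair is not among the first $T$ tried.

A policy that knows $P$ pays at most $6\delta$ per trial on hidden levels, in expectation, and $1/2$ on the others. The expected regret is therefore at least

$$\frac{GT}{12}-7\delta N\ge\frac{GT}{24}=\Omega(SA\cdot GL).$$

**Parameters.** Put $\bar L=\min\{c\log H/\iota,\ \max(G_0,\sqrt{dK})\}$. The hypothesis on $H$ gives $\bar L\ge1$.

- If $\bar L\le G_0$, take $L=1$ and $G=\lfloor\bar L\rfloor$, and place all trials in the first episode. Every level is hidden, so by (c) all optimal values are at most $1+6\delta N\le2$.
- Otherwise take $G=G_0$ and $L=\lfloor\bar L/G_0\rfloor$. Then $N\le dKn/(8G_0)\le K$. Place one trial in each of the first $N$ episodes. By (c), all optimal values are at most one.

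In both cases $GL\ge\bar L/2$ and $\log(1/\delta)=O(\iota)$. All trials together take at most $\delta^{-4\bar L}$ steps, which is at most $H$ for small $c$. This proves part 1. ∎

### D.3 Proof of Theorem 2.2, part 2

**Construction.** Let $\ell=\lfloor\frac14\log^*H\rfloor$ and $N=nd\ell$. Set

$$z_1=100SN,\qquad z_{j+1}=2^{z_j^3},\qquad \delta=1/z_1,\qquad \kappa_y=z_{\ell+1}^{-y}.$$

For a bit string $g$, let $\vartheta(g)=1+\sum_jg_j/z_j\le2$. For each arm $x$ and each $y\ge1$, draw an independent uniform string $b\in\{0,1\}^\ell$, and put

$$p_{x,y}=1-\exp\big(-\kappa_y\vartheta(b)\big).$$

Every arm leads to $o_0$ with probability at least $1/2$.

The first episode has one trial for each triple $(y,j,x)$ with $j\le\ell$, in lexicographic order. That trial has one slot for each $g\in\{0,1\}^j$. The slot tests arm $x$ with

$$Y=\{o_0,\dots,o_d\}\setminus\{o_y\},\qquad R=z_j^2/\kappa_y,\qquad q_0=\exp\big(-z_j^2\vartheta(g)\big).$$

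An attempt succeeds with probability $q=\exp(-z_j^2\vartheta(b))$.

If $g$ is a prefix of $b$, then $|\log(q/q_0)|\le2z_j^2/z_{j+1}\le1$. Otherwise $|\log(q/q_0)|\ge z_j/2\ge2\log(1/\delta)$. By (7), the correct slot passes with probability at least $1-6\delta$, and every other slot with probability at most $\delta$. So the optimal initial value is at most $6\delta N\le1$, and by (c) all optimal values are at most two.

**Length.** The $n$ trials with a given $(y,j)$ take at most

$$z_j^5e^{2z_j^2}/\kappa_y\le z_{j+1}/(2\kappa_y)$$

steps. By induction, at most $z_j/\kappa_y$ steps precede them. The whole schedule has length at most $z_{\ell+1}^{d+1}\le z_{\ell+2}$. Since $2^{z^3}\le2^{2^z}$ for $z\ge10$, the hypothesis on $H$ gives

$$\log^*z_{\ell+2}\le\log^*z_1+2\ell+2<\log^*H.$$

The schedule therefore fits in one episode.

**The next bit is unknown.** Modify the learner to stop pulling arms once her cost reaches $N$. This leaves $\min\{\text{cost},N\}$ unchanged, and she now makes at most $N$ forbidden pulls.

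In the earlier trials with the same $(y,j)$, pulling $x$ is forbidden. So before trial $(y,j,x)$ she has pulled $x$ at most $z_j/\kappa_y+N\le2z_j/\kappa_y$ times.

Condition on all bits except the bit $b_j$ belonging to $(x,y)$. Flipping it moves probability at most $\kappa_y/z_j$ between $o_y$ and $o_0$. These outcomes have probabilities at least $\kappa_y/2$ and $1/2$. The $\chi^2$ divergence of one pull, and hence its KL divergence, is at most $4\kappa_y/z_j^2$.

By the chain rule, the KL divergence of the history before the trial is at most $8/z_j$. By Pinsker's inequality, any guess of $b_j$ from that history is correct with probability at most $3/5$.

**Regret.** For the trial to cost nothing, the learner must enter a slot before pulling any arm in that trial, and must then pass. This has probability at most $3/5+\delta\le3/4$. Otherwise the trial costs at least $1/2$. Hence $\mathbb E\min\{\text{cost},N\}\ge N/8$, and

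$$\mathbb ER_K\ge\frac N8-1=\Omega\big(S^2A\log^*H\big).\qquad∎$$
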